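# A Short Proof of No-Regret and Incentive-Compatible Combinatorial Online Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who repeatedly selects at most $m$ of $k$ strategic experts and observes only the submodular utility of the selected set. The paper *No-Regret and Incentive-Compatible Combinatorial Online Prediction* claims that an efficient, exactly incentive-compatible algorithm attains $\frac12$-regret $O(T^{3/4})$ in this setting. We give a short, self-contained proof of this guarantee, with the stronger bound $O(m\sqrt{kT\ln k})$ against adaptive adversaries. Our proof uses a different algorithm. A change is unavoidable, because the algorithm printed in that paper has linear regret on a two-expert instance.

## 1 Introduction

We study combinatorial online prediction with strategic experts. In each of $T$ rounds, $k$ experts forecast a binary event, and the learner selects at most $m$ of them. The learner wants to compete with the best fixed set of experts. Each expert wants to be selected in the next round, and will misreport if that helps.

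The main result of Anonymous (n.d.), which we call *the original paper*, consists of its Theorems 5.1 and 5.2. They assert that a mirror descent algorithm is incentive-compatible under full bandit feedback and satisfies

$$\mathbb E\Big[\sum_{t=1}^T \big(f_t(S^*)-2f_t(S_t)\big)\Big]\le O\Big(\big(D_\Phi(x^*,x_1)k^{3/2}+m^2k+mL+kG\big)T^{3/4}\Big).\tag{1}$$

Here $f_t$ is the utility, $S_t$ is the selected set and $S^*$ is the best fixed set. The term $D_\Phi$ is an initial Bregman divergence, and $L,G$ are regularity constants. The argument uses a continuous extension, a smoothed gradient estimator, a feasibility correction, and an equivalence between a linear update and perturbed mirror descent.

For that particular algorithm, (1) is false: its weights can only decrease, and it eventually selects almost nobody (Appendix A). What can be proved is that an efficient incentive-compatible algorithm satisfying (1) exists. We prove this for the same class of utilities, with a better bound.

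Our algorithm draws $m$ experts independently from one distribution. It then tosses a coin that succeeds with probability equal to the utility received. After a failure, it lowers the weight of the last expert drawn and, with a small probability, pauses for one round. The regret proof combines one exponential moment bound with one submodularity inequality. Incentive compatibility follows because every expert prefers a success to a failure. No external theorem on online learning or submodular optimization is used.

## 2 Related Works

For $m=1$, Freeman et al. (2020) introduced this incentive model, and Zimmert & Marinov (2024) obtained $O(\sqrt{kT})$ bandit regret. Both use updates that are affine in the losses. Sadeghi & Fazel (2023) treated general $m$ under full information. We obtain affine dependence through a lottery, an idea used for forecasting competitions by Witkowski et al. (2023) and for online learning by Komiyama et al. (2025). The latter also assign leftover lottery probability to a dummy expert.

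Without incentives, Streeter & Golovin (2008) obtained bandit $(1-1/e)$-regret of order $T^{2/3}$. Pasteris et al. (2024) combined exponential weights with independent draws from one distribution, and reached order $\sqrt T$ for a subclass of submodular functions. The closest regret result is by Nikolaou & Terzi (2026), who reached order $\sqrt T$ for all normalized monotone submodular functions against an oblivious adversary; see also Quinn & Aggarwal (2026). Their factor $1-1/e$ is better than $\frac12$. It uses a random number of draws and a weighted potential over all draw counts, and neither is needed for (1).

Our regret proof combines known ideas. Step 1 is an exponential moment argument in the style of Auer et al. (2002) and of implicit exploration (Kocák et al., 2014; Neu, 2015). Step 2 is a symmetric form of the factor-two argument for valid utility games (Vetta, 2002; Blum et al., 2008), and its averaging inequality also appears in Nikolaou & Terzi (2026). To our knowledge, the pause that makes such a learner truthful is new.

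Table 1: Comparison under full bandit feedback.

| | Approximation factor | Regret in $T$ | Incentive compatibility |
|---|---|---|---|
| Original paper (claimed) | $1/2$ | $T^{3/4}$ | Exact |
| Nikolaou & Terzi (2026) | $1-1/e$ | $\sqrt T$ | Not considered |
| **This paper** | $m/(2m-1)>1/2$ | $\sqrt T$ | Exact |

## 3 Preliminaries

Let $k\ge2$ and $1\le m\le k$. In round $t$, expert $i$ has a belief $b_{t,i}\in[0,1]$ about the outcome $r_t\in\{0,1\}$. It reports $p_{t,i}$ and incurs the loss $\ell_{t,i}=\ell(p_{t,i},r_t)$. The learner selects $S_t\subseteq[k]$ with $|S_t|\le m$ and earns $f_t(S_t)$, where the set function $f_t$ is determined by the outcome and the losses. Beliefs, reports and outcomes may depend arbitrarily on earlier rounds, but not on the learner's random choices in the current round.

**Definition 3.1.** *The loss $\ell$ is proper if, for every $b$, the report $p=b$ minimizes $\mathbb E_{r\sim\mathrm{Bern}(b)}\,\ell(p,r)$. It is strictly proper if this minimizer is unique.*

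We take $\ell$ to be proper and make the assumption of the original paper, including the normalization that its proofs use implicitly.

**Assumption 3.1.** *Each $f_t$ is nonnegative, monotone and submodular, and $f_t(S)\le1$ whenever $|S|\le m$. For a fixed set $S$, expert $i$ and reports of the other experts,*

$$f_t(S)=u(r_t)-v(r_t)\,\ell(p_{t,i},r_t),$$

*where $v\ge0$ and neither $u$ nor $v$ depends on $p_{t,i}$.*

We say that $S$ has *constant slopes* if $v(0)=v(1)$ for every $i$ and all reports of the others. This holds when $f_t(S)$ is a fixed affine function of the loss vector. The incentive argument in the original paper relies on constant slopes, although its assumption can be read without them. Section 5 treats constant slopes and Section 6 removes the restriction. We do not need the original paper's extension assumption (its Assumption 4.1).

**Learning Objectives.** Let $S^*$ maximize $\sum_t f_t(S)$ over $|S|\le m$. The first objective is to keep the $\alpha$-regret $\mathbb E\sum_t(\alpha f_t(S^*)-f_t(S_t))$ small. The second is truthful reporting.

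**Definition 3.2.** *Let $x_{t+1,i}$ be the probability that $i\in S_{t+1}$. An algorithm is incentive-compatible if, for every round $t$, expert $i$, belief, history and reports of the other experts, the report $p_{t,i}=b_{t,i}$ maximizes $\mathbb E_{r_t\sim\mathrm{Bern}(b_{t,i})}[x_{t+1,i}]$. It is strictly incentive-compatible if this maximizer is unique.*

**Full Bandit Feedback.** The learner does not know the utility function. Its only input in round $t$ is the number $f_t(S_t)$.

## 4 Algorithm for Full Bandit Feedback

The algorithm maintains a probability vector $w_t$ with positive entries and takes $O(k+m\log k)$ time per round.

---

**Algorithm 1:** Algorithm for Full Bandit Feedback

**Input:** Learning rate $\eta\in(0,1)$. Set $w_1=(1/k,\dots,1/k)$ and $B_0=0$.

For $t=1,\dots,T$:

1. With probability $\eta B_{t-1}$, *pause*: set $S_t=\emptyset$, $B_t=0$ and $w_{t+1}=w_t$, and go to the next round.
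2. Draw $a_1,\dots,a_m$ independently from $w_t$ and select $S_t=\{a_1,\dots,a_m\}$.
3. Receive $f_t(S_t)$ and draw the failure bit $B_t\sim\mathrm{Bern}(1-f_t(S_t))$.
4. Divide the weight of $a_m$ by $1+\eta B_t/w_{t,a_m}$, and normalize to obtain $w_{t+1}$.

---

### 4.1 One-Bit Loss Estimation

Only the last draw is charged for a failure. With the estimate $g_{t,i}=B_t\,\mathbb I\{a_m=i\}/w_{t,i}$, line 4 reads

$$w_{t+1,i}=\frac{w_{t,i}}{Z_t\,(1+\eta g_{t,i})},\qquad Z_t=1-\frac{\eta B_t\,w_{t,a_m}}{w_{t,a_m}+\eta}=1-\eta B_t+\frac{\eta^2B_t}{w_{t,a_m}+\eta}.\tag{2}$$

In particular, $1-\eta<Z_t\le1$.

### 4.2 Pausing and Incentive Compatibility

Normalization after a failure raises the weight of every expert other than $a_m$. Those experts would therefore gain by lowering the learner's utility. By (2), however, no weight grows by a factor as large as $1/(1-\eta)$. Pausing with probability $\eta$ removes this gain, and costs at most $\eta T$ in expectation over the whole horizon.

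## 5 Analysis for Full Bandit Feedback

We now state the two main theorems.

**Theorem 5.1.** *Under Assumption 3.1 and for any reports, Algorithm 1 with $\eta=\sqrt{\ln k/(kT)}$ satisfies*

$$\mathbb E\Big[\sum_{t=1}^T \Big(f_t(S^*)-\big(2-\tfrac1m\big)f_t(S_t)\Big)\Big]\le4m\sqrt{kT\ln k}.$$

Since $f_t\ge0$ and $m\sqrt{kT\ln k}\le m^2kT^{3/4}$, this implies (1) for all $m$, $k$ and $T$. The set $S^*$ is chosen in hindsight, inside the expectation.

**Theorem 5.2.** *Under Assumption 3.1 with constant slopes, Algorithm 1 is incentive-compatible. It is strictly so if $\ell$ is strictly proper and each $f_t(\{i\})$ is strictly decreasing in $\ell_{t,i}$.*

Both proofs are short enough to give in full here.

*Proof of Theorem 5.1.* Let $\mathbb E_t$ denote expectation given the earlier rounds, $f_t$, and whether round $t$ is paused. In an unpaused round, put $A=\{a_1,\dots,a_{m-1}\}$ and let

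$$d_{t,i}=\mathbb E_t\big[f_t(A\cup\{i\})-f_t(S_t)\big]$$

be the expected gain from replacing the last draw by $i$. In a paused round, put $d_{t,i}=0$. Let $R_i=\sum_{t=1}^T d_{t,i}$.

*Step 1: no fixed replacement gains much.* In an unpaused round, (2) and $Z_t\le1$ give

$$\frac{w_{t,i}}{w_{t+1,i}}\le Z_t+\eta g_{t,i}\le1+\eta(g_{t,i}-B_t)+\frac{\eta^2}{w_{t,a_m}}.$$

Since $a_m\sim w_t$ is independent of $A$,

$$\mathbb E_t\,g_{t,i}=1-\mathbb E_tf_t(A\cup\{i\}),\qquad\mathbb E_tB_t=1-\mathbb E_tf_t(S_t),\qquad\mathbb E_t\frac1{w_{t,a_m}}=k.$$

Therefore

$$\mathbb E_t\frac{w_{t,i}}{w_{t+1,i}}\le1-\eta d_{t,i}+\eta^2k\le e^{-\eta d_{t,i}+\eta^2k},$$

which also holds in a paused round. Thus $M_t=\exp(\eta\sum_{s\le t}d_{s,i})/w_{t+1,i}$ satisfies $M_0=k$ and $\mathbb E_tM_t\le e^{\eta^2k}M_{t-1}$. As $w_{T+1,i}\le1$, we obtain $\mathbb E\,e^{\eta R_i}\le ke^{\eta^2kT}$. By Jensen's inequality,

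$$\mathbb E\max_iR_i\le\frac1\eta\ln\sum_{i=1}^k\mathbb E\,e^{\eta R_i}\le\frac{2\ln k}\eta+\eta kT.\tag{3}$$

*Step 2: replacement gains bound the regret.* In an unpaused round, let $F_j=\mathbb E_tf_t(\{a_1,\dots,a_j\})$ and $\Delta=F_m-F_{m-1}$. The draws are i.i.d., so $F_j-F_{j-1}$ is the expected gain from adding $a_m$ to the subset $\{a_1,\dots,a_{j-1}\}$ of $A$. By submodularity and monotonicity, this gain is at least $\Delta$. Summing over $j\in[m]$ gives $m\Delta\le F_m$.

For every set $S$ of size $m$, the same two properties give

$$f_t(S)\le f_t(A\cup S)\le f_t(A)+\sum_{i\in S}\big(f_t(A\cup\{i\})-f_t(A)\big).$$

Taking $\mathbb E_t$,

$$f_t(S)\le F_m-\Delta+\sum_{i\in S}(d_{t,i}+\Delta)\le\big(2-\tfrac1m\big)\mathbb E_tf_t(S_t)+\sum_{i\in S}d_{t,i}.\tag{4}$$

In a paused round, $f_t(S)$ exceeds the last expression by at most $1$. The expected number of pauses is at most $\eta T$.

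By monotonicity we may take $|S^*|=m$. Since (4) holds for all $S$ simultaneously, we may sum it over $t$ with $S=S^*$. Taking expectations and using (3), we bound the left side of the theorem by

$$m\,\mathbb E\max_iR_i+\eta T\le\frac{2m\ln k}\eta+\eta(mk+1)T\le4m\sqrt{kT\ln k}.\qquad\square$$

*Proof of Theorem 5.2.* Fix $t$ and $i$, and condition on the learner's random choices up to and including the selection of $S_t$. These do not depend on the reports or the outcome of round $t$. If round $t$ is paused, the report has no effect, so suppose it is not.

An expert of weight $z$ appears among $m$ draws with probability $\varphi(z)=1-(1-z)^m$. On $[0,1]$ this function is concave and strictly increasing, with $\varphi(0)=0$.

If $B_t=0$, expert $i$ is selected in round $t+1$ with probability $q_0=\varphi(w_{t,i})$. If $B_t=1$, then $(1-\eta)w_{t+1,i}<w_{t,i}$ by (2), and the probability is

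$$q_1=(1-\eta)\,\varphi(w_{t+1,i})\le\varphi\big((1-\eta)w_{t+1,i}\big)<q_0.$$

Neither $q_0$ nor $q_1$ depends on the reports or the outcome of round $t$. Averaging over $B_t$, expert $i$ is selected with probability

$$q_1+(q_0-q_1)f_t(S_t).\tag{5}$$

The slope $v$ of $S_t$ is constant. Hence the expectation of (5) over $r_t\sim\mathrm{Bern}(b_{t,i})$ is a term independent of $p_{t,i}$, minus $(q_0-q_1)\,v\,\mathbb E\,\ell(p_{t,i},r_t)$. By properness it is maximized at $p_{t,i}=b_{t,i}$. Averaging over the conditioning proves incentive compatibility. Under the additional hypotheses, the maximizer is unique on the event $S_t=\{i\}$, which has positive probability. $\square$

**Remark.** The horizon need not be known. Restart the algorithm on blocks of lengths $1,2,4,\dots$, and tune $\eta$ to each block. The bounds for the blocks sum to $O(m\sqrt{kT\ln k})$. A report in the last round of a block does not affect the next round, so incentive compatibility is preserved.

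## 6 Strategic Experts Problem under Outcome-Dependent Slopes

In this section we cover all of Assumption 3.1. Without constant slopes, an expert who maximizes the learner's expected utility may still misreport. For example, take the quadratic loss and $f_t(S)=1-\prod_{j\in S}\ell_{t,j}$. If $S=\{1,2\}$ and expert 2 reports $1$, then expert 1, with belief $b$ and report $p$, expects utility $1-(1-b)p^2$. This is largest at $p=0$.

We therefore let only sets with constant slopes influence the next round. Let $\mathcal P$ be any family of sets known to have constant slopes. The choice $\mathcal P=\emptyset$ is always available and requires no knowledge of the utility. We alternate between two weight vectors, a standard device for delayed feedback (Weinberger & Ordentlich, 2002).

---

**Algorithm 2:** Algorithm for Outcome-Dependent Slopes

Run Algorithm 1 with two changes.

1. Keep two weight vectors. Use and update one in odd rounds and the other in even rounds.
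2. Pause in round $t+1$ with probability $\eta B_t\,\mathbb I\{S_t\in\mathcal P\}$.

---

**Theorem 6.1.** *Under Assumption 3.1, Algorithm 2 is incentive-compatible and satisfies the bound of Theorem 5.1 with $6$ in place of $4$. It is strictly incentive-compatible if $\mathcal P$ contains all singletons, $\ell$ is strictly proper, and each $f_t(\{i\})$ is strictly decreasing in $\ell_{t,i}$.*

*Proof.* Applying Step 1 separately to the odd and the even rounds gives $\mathbb E\max_iR_i\le4\ln k/\eta+\eta kT$. Step 2 is unchanged, and the regret bound follows.

The vector $w'$ used in round $t+1$ is fixed before round $t$. Condition as in the proof of Theorem 5.2. After an unpaused round, expert $i$ is selected with probability

$$\varphi(w'_i)\Big(1-\eta\,\mathbb I\{S_t\in\mathcal P\}\big(1-f_t(S_t)\big)\Big).$$

If $S_t\notin\mathcal P$, this does not depend on the report. If $S_t\in\mathcal P$, it is a strictly increasing affine function of $f_t(S_t)$, and the argument following (5) applies. $\square$

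The singletons have constant slopes for the product utility above, so truthful reporting can be made uniquely optimal there. With $\mathcal P=\emptyset$, Definition 3.2 holds only because the experts are indifferent among their reports. The following proposition, proved in Appendix B, shows that strictness on the whole class is impossible.

**Proposition 6.2.** *For the quadratic loss, there are utilities $f$ and $f'$ satisfying Assumption 3.1 such that no full bandit learner is both strictly incentive-compatible for $f$ and incentive-compatible for $f'$.*

## 7 Conclusion

We have given an elementary proof that exact incentive compatibility and $\frac12$-regret $O(m\sqrt{kT\ln k})$ can be achieved together under full bandit feedback. The result also applies to semi-bandit feedback whenever the learner can compute its utility from the observed losses. We have not treated the original paper's separate semi-bandit theorem for a signed, non-monotone utility.

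Two directions for further work are to make the $(1-1/e)$-regret learner of Nikolaou & Terzi (2026) strictly incentive-compatible, and to handle experts who plan more than one round ahead.

## References

- Anonymous (n.d.). No-regret and incentive-compatible combinatorial online prediction. Manuscript.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- A. Blum, M. Hajiaghayi, K. Ligett, A. Roth (2008). Regret minimization and the price of total anarchy. *STOC*.
- R. Freeman, D. Pennock, C. Podimata, J. Wortman Vaughan (2020). No-regret and incentive-compatible online learning. arXiv:2002.08837.
- T. Kocák, G. Neu, M. Valko, R. Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
- J. Komiyama, N. Mehta, A. Mortazavi (2025). No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483.
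- G. Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- I. Nikolaou, E. Terzi (2026). Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
- S. Pasteris, A. Rumi, F. Vitale, N. Cesa-Bianchi (2024). Sum-max submodular bandits. arXiv:2311.05975.
- C. J. Quinn, V. Aggarwal (2026). Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
- O. Sadeghi, M. Fazel (2023). No-regret online prediction with strategic experts. arXiv:2305.15331.
- M. Streeter, D. Golovin (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.
- A. Vetta (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*.
- M. Weinberger, E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*.
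- J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock, A. Krause (2023). Incentive-compatible forecasting competitions. *Management Science*.
- J. Zimmert, T. Marinov (2024). Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480.

## A Linear Regret of the Original Algorithm

The theorems above do not depend on either appendix.

The original algorithm keeps a point $x_t$ in $\mathcal X=\{x\in[0,1]^k:\|x\|_1\le m\}$ and draws $z_t\in\{\pm1\}^k$. It samples $S_t$ from an extension mapping at

$$\tilde x_t=(1-\delta_t/\rho)\,x_t+(\delta_t/\rho)(c+\rho z_t),$$

where $c$ and $\rho$ are the center and size of its safety hypercube. With the prescribed parameters $\eta_t=1/(kt^{3/4})$ and $\delta_t=4/t^{1/4}$, its lines 6–8 amount to

$$x_{t+1,i}=x_{t,i}\Big(1-\frac{\sqrt{x_{t,i}}}{4\sqrt t}\big(1-f_t(S_t)z_{t,i}\big)\Big).$$

Take $k=2$, $m=1$, the quadratic loss and $f_t(S)=\frac12\sum_{i\in S}(1-\ell_{t,i})$. Let all beliefs, reports and outcomes equal $1$, so that $f_t(S)=|S|/2$. Let the extension at $x$ select $\{i\}$ with probability $x_i$, and $\emptyset$ otherwise. Its expected utility is $(x_1+x_2)/2$, so the original extension assumption holds. Take $c=(\frac14,\frac14)$, $\rho=\frac14$ and any starting point in $\mathcal X$ with positive coordinates.

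In every round, $\frac12\le1-f_t(S_t)z_{t,i}\le\frac32$. Using $(1-y)^{-1/2}\ge1+y/2$ for $0\le y<1$, we get

$$x_{t+1,i}^{-1/2}\ge x_{t,i}^{-1/2}+\frac1{16\sqrt t}.$$

Summing gives $x_{t,i}^{-1/2}\ge1+(\sqrt t-1)/8$, and hence $x_{t,i}\le64/t$.

After a constant number of rounds we have $\delta_t\le\rho$. From then on $\tilde x_t\in\mathcal X$ and $\|\tilde x_t\|_1=O(t^{-1/4})$. The learner's expected total utility is therefore $O(T^{3/4})$, whichever feasible sets it selects in the initial rounds. Either singleton earns $T/2$. The left side of (1) is thus $T/2-O(T^{3/4})$, while the right side is $O(T^{3/4})$.

The step size $\eta_t=1/(k^{3/2}t^{3/4})$ in the original appendix changes only the constants.

## B Proof of Proposition 6.2

Let $f_t(S)=\frac1{5m}\sum_{j\in S}(4-\ell_{t,j})$. Define $f'_t$ by the same formula, with $\ell_{t,1}$ replaced by $h_{r_t}(\ell_{t,1})$, where

$$h_0(y)=\frac{4y-1}{12},\qquad h_1(y)=3y+\frac14.$$

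Both maps are increasing and affine, and they send $[0,1]$ into $[-1,4]$. Hence both utilities satisfy Assumption 3.1.

The reports $0$, $\frac12$ and $1$ have loss pairs $(\ell(p,0),\ell(p,1))$ equal to $(0,1)$, $(\frac14,\frac14)$ and $(1,0)$. The map $(h_0,h_1)$ sends the second pair to the first and the third pair to the second. So the learner cannot distinguish expert 1 reporting $\frac12$ or $1$ under $f'$ from its reporting $0$ or $\frac12$, respectively, under $f$.

Give expert 1 the belief $\frac12$ in round 1, and fix the other reports. Let $X(p)$ and $X'(p)$ be its expected probabilities of selection in round 2 after reporting $p$, under $f$ and $f'$ respectively. Strict incentive compatibility for $f$ gives

$$X'(1)=X(\tfrac12)>X(0)=X'(\tfrac12),$$

so the learner is not incentive-compatible for $f'$. $\square$
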